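# NETWORK DOUBLE AUTOREGRESSION ON EVERY NETWORK: EXACT STATIONARITY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same coefficients define a network double autoregression (NDAR) on any network, but stationarity depends on the network chosen. This paper asks which coefficients give a strictly stationary process on every finite network. For weighted networks and arbitrary lag orders, the answer is a second-moment condition that does not involve the innovation law. When the mean has first order, with coefficients $\alpha$ and $\beta$, the volatility coefficients must sum to at most the harmonic mean of $1-(\alpha+\beta)^2$ and $1-(\alpha-\beta)^2$. For the first-order model on unweighted networks, the geometric mean takes its place. That bound is always necessary, and it is sufficient when $|\alpha|+|\beta|\le 1/3$ and the innovation density is at most $1/2$. An example shows that some such restriction is needed. The results cover published estimates for stock data that the existing condition does not.

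## 1 Introduction

Conditionally heteroscedastic time series can be strictly stationary without having a finite variance. The Gaussian ARCH(1) model, for instance, loses its variance when its coefficient reaches 1, yet stays strictly stationary up to about 3.56 (Nelson, 1990). For higher orders the boundary is given by a Lyapunov exponent (Bougerol and Picard, 1992). The double autoregression (DAR) shares this feature (Borkovec and Klüppelberg, 2001). Its quasi-maximum likelihood estimator needs only a fractional moment of the observations (Ling, 2007), so the infinite-variance region is a main attraction of the model.

Network models describe many series with a few common coefficients. For models of the conditional mean, sufficient stationarity conditions that hold on all networks were given by Zhu et al. (2017), Knight et al. (2020), and Armillotta and Fokianos (2023). Stationarity of network GARCH models was studied by Zhou et al. (2020) and Pan and Pan (2024).

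Li and Wang (2024) introduced the NDAR model, in which one network enters both the mean and the volatility. Their estimation theory assumes stationarity, ergodicity and a fractional moment. Their sufficient condition, derived from Lu and Jiang (2001), involves column sums of the adjacency matrix. Whenever there is a network effect, it fails on a large enough star. This raises a question: *for which coefficients is the model strictly stationary whatever the network?*

We show that hubs are not the obstacle. Among weighted networks, the worst case for a first-order mean consists of many weakly linked mutual pairs. Among unweighted networks with moderate mean coefficients, it consists of many long parallel chains. The two cases give different closed-form thresholds. We know of no earlier necessary and sufficient condition of this kind for a network model with ARCH errors.

The mechanism behind necessity is known for positive linear systems. There, coupling many independently fluctuating units raises the almost sure growth rate towards the growth rate of the mean (Jansen and Yoshimura, 1998; Bouchaud and Mézard, 2000; Evans et al., 2013). The NDAR recursion is nonlinear and takes both signs, so those results do not apply. We use instead a compactness argument for empirical measures, in the style of Sznitman (1991), together with negative moments.

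Section 2 sets up the model and its second-moment criterion. Section 3 states the thresholds, Section 4 applies them to published coefficients, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Network double autoregression

### 2.1 Model and notation

A *weighted network* on $N\ge2$ nodes is a nonnegative matrix $W=(w_{ij})$ with zero diagonal and unit row sums. We write $i\to j$ if $w_{ij}>0$, meaning that $j$ influences $i$. The network is *binary* if $w_{ij}=a_{ij}/n_i$, with $a_{ij}\in\{0,1\}$ and $n_i=\sum_j a_{ij}$. Binary networks are those of Li and Wang (2024). A *component* is a strongly connected component.

Let $m=\max\{p,q\}$, and set coefficients beyond their order to zero. The NDAR$(p,q)$ model is

$$
y_t=\sum_{r=1}^m(\alpha_rW+\beta_rI)y_{t-r}+\operatorname{Diag}(h_t)^{1/2}\eta_t,\qquad
h_t=\omega\mathbf 1+\sum_{r=1}^m(\phi_rW+\psi_rI)y_{t-r}^{\circ2}. \tag{2.1}
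$$

Here $\circ2$ denotes the entrywise square. We write $\operatorname{Diag}(h)$ for the diagonal matrix with diagonal $h$, $\operatorname{diag}(Q)$ for the diagonal of $Q$, and $\rho$ for the spectral radius. Put

$$
\phi=\sum_r\phi_r,\qquad \psi=\sum_r\psi_r,\qquad b=\sum_r(|\alpha_r|+|\beta_r|).
$$

The following assumptions hold throughout.

**Assumption 1.** The $\eta_{it}$ are i.i.d. with mean zero and variance one. Their density is positive almost everywhere and bounded by a constant $\bar f$, which we take to be at least $1/2$.

**Assumption 2.** $p,q\ge1$, and $\omega,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q$ are positive.

The normal and standardized $t_5$ laws both allow $\bar f=1/2$. Li and Wang also assume positive volatility coefficients for estimation.

The vector $Y_t=(y_t',\dots,y_{t-m+1}')'$ is a Markov chain. We call the model

- *strictly stationary* on $W$ if this chain has an invariant probability;
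- *stable* on $W$ if it is geometrically ergodic and its invariant law has a finite first moment;
- *explosive* on $W$ if $\liminf_t t^{-1}\log\|Y_t\|>0$ almost surely, from every initial state.

An explosive model is not strictly stationary.

### 2.2 Second-order stationarity

For a nonnegative square matrix $V$, define $\Psi_k(V)$ by

$$
\sum_{k\ge0}\Psi_k(V)z^k=\Big\{I-\sum_r(\alpha_rV+\beta_rI)z^r\Big\}^{-1},
$$

and set

$$
G(V)=\sum_{k\ge0}\Psi_k(V)^{\circ2},\qquad B(V)=\phi V+\psi I,\qquad R(V)=\rho\{B(V)G(V)\}.
$$

We put $R(V)=\infty$ if $G(V)$ has an infinite entry. The next statement is a version of the classical mean-square criterion (Nicholls and Quinn, 1982; Lu and Skelton, 2002).

**Proposition 2.1.** *The model has an invariant law with finite variance on $W$ if and only if $R(W)<1$.*

## 3 Stationarity on every network

### 3.1 Weighted networks

Let $R^*$ be the supremum of $R(W)$ over all weighted networks of all sizes. On a single network, $R(W)\le1$ need not be necessary for strict stationarity. It becomes necessary when all networks are considered together.

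**Theorem 3.1.** *For any orders $(p,q)$, the following are equivalent:*

1. *the model is strictly stationary on every weighted network;*
2. *the model is stable on every weighted network;*
3. $R^*\le1$.

*If $R^*>1$, the model is explosive on some weighted network. If $b<1$, then $R^*\le(\phi+\psi)/(1-b^2)$.*

**Remark 1.** The quantity $R^*$ does not involve the innovation law, and it is homogeneous of degree one in $(\phi,\psi)$. Of the infinite-variance region, therefore, only the boundary $R^*=1$ can survive on all networks. For example, take normal innovations, $p=q=1$, $\alpha_1=\beta_1=0$ and $1\le\psi<3.56$. With $\phi=0$ the nodes would be independent stationary ARCH processes. For every $\phi>0$, however small, some network makes them explode.

Now suppose that the mean has first order: $\alpha_1=\alpha$, $\beta_1=\beta$, and $\alpha_r=\beta_r=0$ for $r\ge2$. Let $a_\pm=1-(\alpha\pm\beta)^2$ and

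$$
\tau_H=\frac{2a_+a_-}{a_++a_-},\qquad \tau_G=\sqrt{a_+a_-}\qquad\text{if } b<1 .
$$

Set $\tau_H=\tau_G=0$ if $b\ge1$.

**Theorem 3.2.** *Let the mean have first order, with any volatility orders. Then $R^*=(\phi+\psi)/\tau_H$, and the supremum is attained by two mutually linked nodes. Consequently:*

1. *the model is strictly stationary on every weighted network if and only if $\phi+\psi\le\tau_H$;*
2. *it has an invariant law with finite variance on every weighted network, or equivalently on every binary network, if and only if $\phi+\psi<\tau_H$.*

**Example 1 (weakly linked pairs).** Take $K$ pairs, each with a left and a right node. Every node gives weight $1-\varepsilon$ to its partner and spreads a further weight $\varepsilon$ evenly over the $K$ nodes of the opposite side. If $\phi+\psi>\tau_H$, this symmetric network is explosive once $\varepsilon$ is small and $K$ is then taken large.

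### 3.2 Binary networks

Example 1 has no binary analogue. A node that follows anyone besides its partner gives that partner weight at most $1/2$. This changes the threshold.

Call a component a *closed cycle* if it has at least two nodes and $n_i=1$ at each of them.

**Theorem 3.3.** *Let $p=q=1$.*

1. *If $\phi+\psi>\tau_G$, the model is explosive on some binary network.*
2. *If $\phi+\psi\le\tau_G$ and $|\alpha|+|\beta|\le1/(6\bar f)$, the model is stable on every binary network. If also $\alpha\beta\ne0$, its variance is finite on every binary network without a closed cycle.*

For normal or standardized $t_5$ innovations and $|\alpha|+|\beta|\le1/3$, the NDAR$(1,1)$ model of Li and Wang is thus strictly stationary on every binary network if and only if

$$
\boxed{\ \phi+\psi\le\sqrt{\{1-(\alpha+\beta)^2\}\{1-(\alpha-\beta)^2\}}\ }
$$

**Example 2 (parallel chains).** Take $K$ directed chains $1\to2\to\dots\to L$. Let the last node of each chain follow the first nodes of all $K$ chains. If $\phi+\psi>\tau_G$, this network is explosive once $L$, and then $K$, is large.

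**Remark 2.** If $\alpha\beta=0$, then $\tau_H=\tau_G$, and Theorem 3.2 removes the restriction on $|\alpha|+|\beta|$. If $\alpha\beta\neq0$ and $b<1$, then $\tau_H<\tau_G$, with a gap of order $\alpha^2\beta^2$ near the origin. For $\phi+\psi$ in this gap and $b\le1/(6\bar f)$, every binary network is stable while some weighted network is explosive.

Some restriction in Theorem 3.3(2) is needed.

**Proposition 3.4.** *Let $p=q=1$ and $2/3\le\beta^2<1$. For all sufficiently small $\alpha\ne0$, there are $\phi,\psi>0$ with $\phi+\psi<\tau_G$ for which the model is explosive on a binary network.*

## 4 Applications

Proposition 2.1 of Li and Wang (2024) requires $\max_j\Upsilon_j<1$, where

$$
\Upsilon_j=\sum_r|\alpha_r|\sum_i\frac{a_{ij}}{n_i}+\sum_r|\beta_r|+E|\eta|\Big\{\sum_r\sqrt{\phi_r}\sum_i\frac{a_{ij}}{\sqrt{n_i}}+\sum_r\sqrt{\psi_r}\Big\}.
$$

We compare the conditions under normal innovations.

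Their first simulation design has $(\alpha,\beta,\phi,\psi)=(0.05,-0.1,0.05,0.1)$. With out-degrees at most five, $\Upsilon_j>1$ as soon as node $j$ has eight followers, and their power-law network has nodes with more than twenty. Theorem 3.3 gives stability on every binary network, since $\phi+\psi=0.15$ and $\tau_G\approx0.987$.

For their fitted NDAR$(1,3)$ models, averaging over $j$ gives $\max_j\Upsilon_j\ge b+E|\eta|\sum_r(\sqrt{\phi_r}+\sqrt{\psi_r})$ on any binary network. Table 1 compares this with the bound in Theorem 3.1.

**Table 1.** Bounds at the point estimates in Table 5 of Li and Wang (2024).

| Sector | $b$ | $\phi+\psi$ | $\max_j\Upsilon_j$ at least | $R^*$ at most |
|---|---|---|---|---|
| Manufacturing | 0.0983 | 0.8010 | 1.50 | 0.81 |
| Wholesale and retail | 0.1414 | 0.7725 | 1.47 | 0.79 |
| IT | 0.0548 | 0.6548 | 1.30 | 0.66 |

At these values the earlier condition holds on no network, whereas all three models are stable with finite variance on every network.

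## 5 Discussion

Requiring strict stationarity on all weighted networks turns a distribution-dependent question into a second-moment one. For a first-order mean, the threshold is a harmonic mean. For the first-order model on binary networks with moderate mean coefficients, it is a geometric mean.

Three questions remain. First, when $\alpha\beta\ne0$ and $1/(6\bar f)<b<1$, we have not found the exact binary region. We know that $\phi+\psi\le\tau_H$ is sufficient, that $\phi+\psi\le\tau_G$ is necessary, and that the latter is not always sufficient. Second, Example 2 is directed, so undirected binary networks may allow a larger region. Finally, the explosion proof uses compactness and does not say how large $K$ must be.

## References

- Armillotta, M. and Fokianos, K. (2023). Nonlinear network autoregression. *Ann. Statist.* 51.
- Borkovec, M. and Klüppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Ann. Appl. Probab.* 11.
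- Bouchaud, J.-P. and Mézard, M. (2000). Wealth condensation in a simple model of economy. *Physica A* 282.
- Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52.
- Evans, S. N., Ralph, P. L., Schreiber, S. J. and Sen, A. (2013). Stochastic population growth in spatially heterogeneous environments. *J. Math. Biol.* 66.
- Jansen, V. A. A. and Yoshimura, J. (1998). Populations can persist in an environment consisting of sink habitats only. *PNAS* 95.
- Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020). Generalized network autoregressive processes and the GNAR package. *J. Stat. Softw.* 96.
- Li, T. and Wang, H. (2024). Network double autoregression. arXiv:2412.19251.
- Ling, S. (2007). A double AR(p) model: structure and estimation. *Statist. Sinica* 17.
- Lu, J. and Skelton, R. E. (2002). Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Automat. Control* 47.
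- Lu, Z. and Jiang, Z. (2001). $L_1$ geometric ergodicity of a multivariate nonlinear AR model with an ARCH term. *Statist. Probab. Lett.* 51.
- Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6.
- Nicholls, D. F. and Quinn, B. G. (1982). *Random Coefficient Autoregressive Models: An Introduction*. Springer.
- Pan, Y. and Pan, J. (2024). Threshold network GARCH model. *J. Time Ser. Anal.* 45.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- Zhou, J., Li, D., Pan, R. and Wang, H. (2020). Network GARCH model. *Statist. Sinica* 30.
- Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Ann. Statist.* 45.

## Appendix

### Preliminaries

For a nonnegative square matrix $V$, let $\mathcal M=\mathcal M(V)$ be the companion matrix with first block row $(\alpha_rV+\beta_rI)_{r\le m}$. Let $\mathcal B=\mathcal B(V)$ be the block row $(\phi_rV+\psi_rI)_{r\le m}$, and let $J=(I,0,\dots,0)'$. With $V=W$, model (2.1) reads

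$$
Y_t=\mathcal MY_{t-1}+J\operatorname{Diag}(\omega\mathbf 1+\mathcal BY_{t-1}^{\circ2})^{1/2}\eta_t .
$$

Put $\mathcal G_k=\sum_{l=0}^k(\mathcal M^lJ)^{\circ2}$ and $\mathcal G=\lim_k\mathcal G_k$. We use three facts.

**(F1)** The matrix $\mathcal G$ stacks $m$ copies of $G$, so $\mathcal B\mathcal G=BG$. The columns of $J,\mathcal MJ,\dots,\mathcal M^{m-1}J$ span the state space, so $G$ is finite exactly when $\rho(\mathcal M)<1$. Also $G\ge I$ entrywise.

**(F2)** Let $W_C$ be the principal submatrix on a component $C$. Then

$$
R(W)=\max_CR(W_C),\qquad \rho\{\mathcal B(W)\mathcal G_k(W)\}\uparrow R(W).
$$

The first identity follows from (F1) and block triangularity. The second follows from continuity when $G$ is finite. Otherwise, the block of $\mathcal B\mathcal G_k$ on some component $C$ has an entry tending to infinity. That block dominates the irreducible matrix $\phi_1W_C+\psi_1I$, so its spectral radius tends to infinity.

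**(F3)** The chain $Y_t$ is Feller, and its $k$-step laws are equivalent to Lebesgue measure for $k\ge m$. It is therefore irreducible and aperiodic, and compact sets are petite. Suppose that a continuous $F\ge0$ with compact sublevel sets satisfies $E[F(Y_t)\mid Y_{t-1}]\le\kappa F(Y_{t-1})+c$ with $\kappa<1$. Then the chain is geometrically ergodic and $F$ is integrable under its invariant law (Meyn and Tweedie, 2009, Proposition 6.2.8 and Theorems 14.3.7 and 15.0.1).

Write $\|Y\|_Q^2=Y'QY$, and define the step without intercept,

$$
T(Y)=\mathcal MY+J\operatorname{Diag}(\mathcal BY^{\circ2})^{1/2}\eta .
$$

Call $V$ *contracting* if $E\|T(Y)\|_Q\le\kappa\|Y\|_Q$ for all $Y$, with some $Q\succ0$ and $\kappa<1$. By continuity and positive homogeneity, it is enough that $E\|T(Y)\|_Q<\|Y\|_Q$ for all $Y\ne0$.

Suppose that $G$ is finite. For a positive vector $d$, let $Q_d=\sum_{k\ge0}(\mathcal M^k)'\operatorname{Diag}(d)\mathcal M^k\succ0$. Since $\operatorname{diag}(J'Q_dJ)=\mathcal G'd$,

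$$
E\|T(Y)\|_{Q_d}^2=\|Y\|_{Q_d}^2-(d-\mathcal B'\mathcal G'd)'Y^{\circ2}. \tag{A1}
$$

### Proof of Proposition 2.1

If $R<1$, take $d=(I-\mathcal B'\mathcal G')^{-1}\mathbf 1>0$. Then (A1) gives $E\|T(Y)\|_{Q_d}^2\le\kappa\|Y\|_{Q_d}^2$ with $\kappa<1$. The intercept adds a constant, and (F3) applies.

Conversely, let $\Sigma=EY_tY_t'$ be finite under an invariant law, and let $\bar h=Eh_t>0$. Then $\Sigma=\mathcal M\Sigma\mathcal M'+J\operatorname{Diag}(\bar h)J'$, so $\operatorname{diag}\Sigma\ge\mathcal G\bar h$. Hence $G$ is finite and $\bar h\ge\omega\mathbf 1+BG\bar h$, which forces $R<1$. ∎

### Proof of Theorem 3.1

Three lemmas precede the proof.

**Lemma A1.** *The matrix $V$ is contracting if $R(V)<1$. It is also contracting if $R(V)=1$ and $V$ is irreducible of size at least two.*

*Proof.* The first case follows from the choice of $d$ above and Jensen's inequality.

In the second case $BG$ is irreducible, so $u'BG=u'$ for some $u>0$. The matrix $\mathcal B$ has no zero column, so $d=\mathcal B'u>0$. Since $\mathcal B'\mathcal G'd=d$, (A1) gives $E\|T(Y)\|_{Q_d}^2=\|Y\|_{Q_d}^2$. For $Y\ne0$ we have $\mathcal BY^{\circ2}\ne0$. Thus $\|T(Y)\|_{Q_d}^2$ is a nonconstant polynomial in $\eta$, and Jensen's inequality is strict. ∎

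**Lemma A2.** *If $W_C$ is contracting for every component $C$, the model is stable on $W$.*

*Proof.* Number the components so that each is influenced only by itself and earlier ones. Let $Y^{(l)}$ and $\|\cdot\|_l$ be the state and the contracting norm of component $l$. From $0\le\sqrt{x+x'}-\sqrt x\le\sqrt{x'}$ we obtain

$$
E\big[\|Y_t^{(l)}\|_l\mid Y_{t-1}\big]\le\kappa\|Y_{t-1}^{(l)}\|_l+c\Big(1+\sum_{j<l}\|Y_{t-1}^{(j)}\|_j\Big),\qquad\kappa<1 .
$$

For small $\varepsilon>0$, the function $F(Y)=\sum_l\varepsilon^l\|Y^{(l)}\|_l$ satisfies (F3). ∎

**Lemma A3.** *Let $W=W_0+W_1$ be a strongly connected weighted network on $n$ nodes, with $W_0,W_1\ge0$ and $W_1\ne0$. Suppose that $\rho\{\mathcal B(W)\mathcal G_k(W_0)\}>1$ for some $k$. Then, for all large $K$, the model is explosive on*

$$
W^{(K)}=I_K\otimes W_0+K^{-1}\mathbf 1\mathbf 1'\otimes W_1 .
$$

*Proof.* Put $\mathcal B=\mathcal B(W)$, $\mathcal B_0=\mathcal B(W_0)$ and $\mathcal B_1=\mathcal B-\mathcal B_0\ge0$. Similarly put $\mathcal M_0=\mathcal M(W_0)$ and $\mathcal M_1=\mathcal M(W)-\mathcal M_0$. Let $Y_t^a$ be the state of copy $a\le K$, and define

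$$
\bar Y_t=K^{-1}\sum_aY_t^a,\qquad v_t=K^{-1}\sum_a(Y_t^a)^{\circ2},\qquad S_t=\omega+\mathbf 1'v_t .
$$

Then

$$
Y_{t+1}^a=\mathcal M_0Y_t^a+\mathcal M_1\bar Y_t+J\operatorname{Diag}\{\omega\mathbf 1+\mathcal B_0(Y_t^a)^{\circ2}+\mathcal B_1v_t\}^{1/2}\eta_{t+1}^a. \tag{A2}
$$

Below, $E_t$ is expectation given the state at time $t$. Constants $c$ do not depend on $K$, $\omega$, time or the initial state.

*Step 1: an expanding quadratic form.* Choose $z\in(0,1)$ such that the irreducible matrix $\mathcal B\sum_{l\le k}z^{l+1}(\mathcal M_0^lJ)^{\circ2}$ has spectral radius one. Let $u>0$ be its left Perron vector, and put

$$
D=\operatorname{Diag}(\mathcal B'u),\qquad Q=\sum_{l\le k}z^{l+1}(\mathcal M_0^l)'D\mathcal M_0^l .
$$

Then

$$
\operatorname{diag}(J'QJ)=u,\qquad \mathcal M_0'Q\mathcal M_0+D\succeq Q/z. \tag{A3}
$$

*Step 2: moment bounds.* Equation (A2) gives $E_tS_{t+1}\le cS_t$.

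For $i\le n$, the variable $v_{t+1,i}$ equals $\omega+(\mathcal Bv_t)_i$ times a weighted average of terms $(x_a+\eta^a_{i,t+1})^2$. The weights and the $x_a$ are known at time $t$. The bounded density gives $\sup_xE|x+\eta|^{-1/2}<\infty$. By convexity of $x^{-1/4}$,

$$
E_tv_{t+1,i}^{-1/4}\le c\{\omega+(\mathcal Bv_t)_i\}^{-1/4}. \tag{A4}
$$

Since $\mathcal B$ has no zero column, some $i$ satisfies $\omega+(\mathcal Bv_t)_i\ge S_t/c$. Hence

$$
E_tS_{t+1}^{-1/4}\le cS_t^{-1/4},\qquad Ev_{n,j}^{-1/4}\le cS_0^{-1/4}\quad(j\le n). \tag{A5}
$$

For the second bound, apply (A4) at time zero to such a node. Then use $E_tv_{t+1,i}^{-1/4}\le cv_{t,i'}^{-1/4}$, which holds if $i=i'$ or $i\to i'$. Any two nodes are joined by exactly $n-1$ such moves.

*Step 3: many copies.* We claim that, for each fixed $t_*>n$,

$$
\limsup_{K\to\infty}\ \sup_{Y_0}E(S_{t_*}/S_0)^{-1/8}\le cz^{t_*/8}. \tag{A6}
$$

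Take values of $K$ and initial states along which the left side is attained. Divide the states by $S_0^{1/2}$ and $\omega$ by $S_0$, so that $S_0=1$ and $\omega\le1$. Let $\mu_t$ be the empirical measure of $Y_t^1,\dots,Y_t^K$.

Because $ES_t\le c^t$, the vector $(\omega,(\mu_t,\bar Y_t,v_t)_{t\le t_*})$ is tight, where measures carry the weak topology. Pass to a subsequence converging in law, and mark limits with a star. Lower semicontinuity gives $\int Y^{\circ2}d\mu_t^*\le v_t^*$ almost surely.

For bounded continuous $g$, the conditional variance of $\int g\,d\mu_{t+1}$ is $O(1/K)$. By (A2), its conditional mean is a fixed continuous function of $(\omega,\mu_t,\bar Y_t,v_t)$. Using a countable determining family of such $g$, we conclude that, almost surely, $\mu_{t+1}^*$ is the law of

$$
\mathcal M_0Y+\mathcal M_1\bar Y_t^*+J\operatorname{Diag}(\omega^*\mathbf 1+\mathcal B_0Y^{\circ2}+\mathcal B_1v_t^*)^{1/2}\eta .
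$$

Here $Y\sim\mu_t^*$ is independent of $\eta$, and starred quantities are held fixed. The covariance matrices $C_t$ of $\mu_t^*$ therefore satisfy

$$
C_{t+1}\succeq\mathcal M_0C_t\mathcal M_0'+J\operatorname{Diag}(\mathcal B_0\operatorname{diag}C_t+\mathcal B_1v_t^*)J',\qquad v_t^*\ge\operatorname{diag}C_t .
$$

By (A3), $\operatorname{tr}(QC_{t+1})\ge\operatorname{tr}(QC_t)/z$. Also $\operatorname{tr}(QC_{n+1})\ge u'\mathcal B_1v_n^*\ge v_{n,j}^*/c$, where $j$ indexes a nonzero column of $W_1$. It follows that

$$
S_{t_*}^*\ge\operatorname{tr}C_{t_*}\ge z^{-t_*}v_{n,j}^*/c .
$$

The first bound in (A5) makes $S_{t_*}^{-1/8}$ uniformly integrable. The second, with Fatou's lemma, gives $E(v_{n,j}^*)^{-1/8}\le c$. This proves (A6).

*Step 4: explosion.* Fix $t_*$ with $cz^{t_*/8}<1/2$. For all large $K$, the Markov property gives $E_tS_{t+t_*}^{-1/8}\le S_t^{-1/8}/2$. Together with (A5), this yields $ES_t^{-1/8}=O(2^{-t/t_*})$. Markov's inequality and the Borel–Cantelli lemma give $\liminf_t t^{-1}\log S_t>0$ almost surely. ∎

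*Proof of the theorem.* Clearly (2) implies (1).

Assume (3). Components with at least two nodes are contracting by (F2) and Lemma A1. A single-node component has $W_C=0$ and $R(0)=\psi G(0)$. To bound this, let $U_N=(\mathbf 1\mathbf 1'-I)/(N-1)$. All entries of its positive powers are at most $1/(N-1)$, so $\Psi_k(U_N)_{ii}\to\Psi_k(0)$ as $N\to\infty$. Since $R(U_N)\ge(\phi+\psi)G(U_N)_{11}$, Fatou's lemma gives $(\phi+\psi)G(0)\le1$. Thus $R(0)<1$, and Lemmas A1 and A2 give (2).

If $R^*>1$, then by (F2) some $W$ and $k$ satisfy $\rho\{\mathcal B(W)\mathcal G_k(W)\}>1$. Put $W_0=(1-\varepsilon)W$ and $W_1=\varepsilon U_N$. By continuity, Lemma A3 applies to $W_0+W_1$ for small $\varepsilon$. This gives an explosive network and shows that (1) implies (3).

Finally, let $g_k$ be the largest squared Euclidean norm of a row of $(\Psi_0,\dots,\Psi_k)$. For $l\ge1$ we have $\Psi_l=\sum_r(\alpha_rW+\beta_rI)\Psi_{l-r}$. The triangle inequality then gives $g_k\le1+b^2g_k$. If $b<1$, the row sums of $BG$ are therefore at most $(\phi+\psi)/(1-b^2)$. ∎

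### Proof of Theorem 3.2

Here $\Psi_k=(\alpha W+\beta I)^k$. Fix $k$ and put $c_j=\binom kj|\alpha|^j|\beta|^{k-j}$. Let $e$ and $o$ be the sums of $c_j$ over even and odd $j$. Let $(X_j)$ be the Markov chain with transition matrix $W$ started at $i$, and set

$$
\xi_l=\sum_{j\le k}c_j\mathbb 1\{X_j=l\}.
$$

Then $|(\Psi_k)_{il}|\le E\xi_l$ and $\sum_l\xi_l=e+o$.

We claim that $\xi_l\le\max(e,o)$. Because $W$ has zero diagonal, the set $\{j\le k:X_j=l\}$ contains no two consecutive integers. If it is nonempty, let $j_*$ maximize $c_j$ on it. Its $s$-th element $j$ to the right of $j_*$ satisfies $j_*<j_*+2s\le j$. The sequence $(c_j)$ is unimodal, so $c_{j_*+2s}\ge\min(c_{j_*},c_j)=c_j$. The same holds to the left, and summing proves the claim.

Let $x=\max_l\xi_l$. If $x\ge\min(e,o)$, then $\sum_l\xi_l^2\le x^2+(e+o-x)^2\le e^2+o^2$. Otherwise $\sum_l\xi_l^2\le x(e+o)\le e^2+o^2$. By Jensen's inequality,

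$$
\sum_l(\Psi_k)_{il}^2\le e^2+o^2=\tfrac12\{(\alpha+\beta)^{2k}+(\alpha-\beta)^{2k}\}.
$$

Equality holds for the mutual pair. Summing over $k$ shows that the row sums of $BG$ are at most $(\phi+\psi)/\tau_H$, again with equality for the pair. The two consequences follow from Theorem 3.1 and Proposition 2.1. Example 1 is the network constructed from the pair in the proof of Theorem 3.1. ∎

### Proof of Theorem 3.3

*Part (1).* Put $c_{lj}=\binom lj|\alpha|^j|\beta|^{l-j}$. For $b<1$, Parseval's identity gives

$$
\sum_{l\ge0}\sum_{j\le l}c_{lj}^2=\frac1{2\pi}\int_0^{2\pi}\frac{dx}{1-|\alpha e^{\mathrm ix}+\beta|^2}=\frac1{\tau_G}. \tag{A7}
$$

For $b\ge1$ the sum diverges, since $\sum_jc_{lj}^2\ge b^{2l}/(l+1)$. We can therefore choose $k$ and $\mu\in(0,1)$ such that

$$
\Lambda=(\psi+\phi\mu)\sum_{j\le k}\gamma_j\mu^j>1,\qquad\text{where }\gamma_j=\sum_{l=j}^kc_{lj}^2 .
$$

Let $W_0$ be the path $1\to\dots\to L$, let $W_1$ be the single edge $L\to1$, and let $W=W_0+W_1$. Then $\mathcal G_k(W_0)=\sum_{j\le k}\gamma_jW_0^j$.

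Put $\nu=\max(1,\Lambda/\phi)$. Define $x_1=1$, $x_{l+1}=\mu x_l$ for $l<L-k$, and $x_{l+1}=\nu x_l$ for $L-k\le l<L$. Take $L$ so large that $x_1\ge\nu x_L$.

For $l<L-k$, the inequalities $x_{l+j}\ge\mu^jx_l$, $j\le k+1$, show that the $l$-th entry of $B(W)\mathcal G_k(W_0)x$ is at least $\Lambda x_l$. For $l\ge L-k$, that entry is at least $\phi(Wx)_l\ge\Lambda x_l$. The spectral radius is thus at least $\Lambda$. Lemma A3 applies, and $W^{(K)}$ is the binary network of Example 2.

*Part (2).* If $\alpha\beta=0$, Theorems 3.1 and 3.2 suffice, so assume $\alpha\beta\ne0$. Note that $b\le1/3$. Put

$$
A=1-\alpha^2-\beta^2,\qquad\lambda=\frac{2\alpha\beta}{A+\tau_G}.
$$

Since $\tau_G^2=A^2-4\alpha^2\beta^2$ and $8/9\le\tau_G\le A\le1-\beta^2$, we have

$$
\alpha\beta(\lambda+\lambda^{-1})=A,\qquad A-\tau_G=2\alpha\beta\lambda,\qquad\frac{|\alpha\beta|}{1-\beta^2}\le|\lambda|\le\tfrac98|\alpha\beta|. \tag{A8}
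$$

The two lemmas below hold under the hypotheses of part (2). With Lemmas A1 and A2 they give stability. The first, with (F2) and Proposition 2.1, gives the statement on variance.

**Lemma A4.** *If a component $C$ of a binary network is not a closed cycle, then $R(W_C)<1$.*

*Proof.* A single node has $R=\psi/(1-\beta^2)<1$. Otherwise put $V=W_C$ and $M=\alpha V+\beta I$. Neither replacing $\alpha,\beta$ by their absolute values nor increasing $\psi$ can decrease $R$. We may therefore assume $\alpha,\beta>0$ and $\phi+\psi=\tau_G$. By (A8),

$$
\Delta:=1-\beta^2-\psi=\alpha^2+\phi+2\alpha\beta\lambda\le\tfrac54(\alpha^2+\phi). \tag{A9}
$$

Suppose that $R\ge1$. Take $v>0$ with $GBv=Rv$ and $\max_iv_i=1$. Put $h=Bv/R\le Bv$ and $\Sigma=\sum_kM^k\operatorname{Diag}(h)(M^k)'$. This matrix is nonnegative and positive semidefinite with diagonal $v$, so its entries lie in $[0,1]$. It satisfies

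$$
(1-\beta^2)\Sigma=\alpha^2V\Sigma V'+\alpha\beta(V\Sigma+\Sigma V')+\operatorname{Diag}(h). \tag{A10}
$$

Its off-diagonal entries are thus at most $s=(\alpha^2+2\alpha\beta)/(1-\beta^2)$, and $s\le b^2\le1/9$. If $n_i\ge2$, the entries of row $i$ of $V$ are at most $1/2$. For such $i$ and every $j$,

$$
(V\Sigma)_{ij}\le\tfrac{1+s}2\le\tfrac59,\qquad(V\Sigma V')_{ii}\le\tfrac59,\qquad(V\Sigma)_{ii}\le s. \tag{A11}
$$

Choose $i_0$ with $v_{i_0}=1$. Follow unique successors $i_0\to\dots\to i_d$ up to the first node with $n_{i_d}\ge2$, allowing $d=0$. Such a node is reached because $C$ is not a closed cycle. The nodes on the path are distinct and lie in $C$.

For $0\le k\le l\le d$ put $\sigma(k,l)=\Sigma_{i_ki_l}$, and put $\sigma(k,d+1)=(V\Sigma)_{i_di_k}$. For $k<l\le d$, (A10) becomes

$$
(1-\beta^2)\sigma(k,l)=\alpha^2\sigma(k+1,l+1)+\alpha\beta\{\sigma(k+1,l)+\sigma(k,l+1)\}.
$$

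Let $\theta=\alpha b/(1-\beta b)$, so that $\theta\le3\alpha/8$. The function $\lambda^{l-k}+\frac59\theta^{d+1-l}$ solves the same recursion. It dominates $\sigma$ when $k=l$, and also when $l=d+1$ by (A11). Since $\alpha^2+2\alpha\beta<1-\beta^2$, the excess of $\sigma$ over this function cannot have a positive maximum elsewhere. Hence

$$
\sigma(k,k+1)\le\lambda+\tfrac59\theta^{d-k}\qquad(k<d).
$$

Put $u_k=\Delta(1-v_{i_k})\ge0$. The diagonal of (A10), together with $h\le Bv$ and (A9), now gives

$$
u_k\ge\tfrac45u_{k+1}-\tfrac{10}9\alpha\beta\,\theta^{d-k}\qquad(k<d).
$$

At $i_d$ we use (A11) and $s-\lambda\le\theta$, which follows from (A8):

$$
u_d\ge\tfrac49\alpha^2-2\alpha\beta(s-\lambda)\ge\tfrac49\alpha^2-\tfrac14\alpha^2=\tfrac7{36}\alpha^2 .
$$

Finally, $\beta\le\frac13-\alpha\le\frac5{12}(\frac45-\theta)$. Iterating the inequality for $u_k$ yields

$$
\left(\tfrac54\right)^du_0\ge\tfrac7{36}\alpha^2-\tfrac{10}9\,\frac{\alpha\beta\theta}{4/5-\theta}\ge\left(\tfrac{28}{144}-\tfrac{25}{144}\right)\alpha^2>0 .
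$$

This contradicts $u_0=0$. ∎

**Lemma A5.** *Every closed cycle is contracting.*

*Proof.* Let $V$ be a cyclic permutation matrix of size $L\ge2$, and take $Q=Q_{\mathbf 1}$. Since $\|\mathcal M\|_2\le1/3$, we have $I\preceq Q\preceq\frac98I$. The diagonal entries of $Q$ and the row and column sums of $G$ all equal

$$
g_L=\frac1L\sum_{\zeta^L=1}\frac1{1-|\alpha\zeta+\beta|^2}=\frac1{\tau_G}\,\frac{1+\lambda^L}{1-\lambda^L}.
$$

Here we used $(A-2\alpha\beta\cos x)^{-1}=\tau_G^{-1}\sum_{j\in\mathbb Z}\lambda^{|j|}e^{\mathrm ijx}$. Thus $R=(\phi+\psi)g_L$.

By Lemma A1 we may assume that $\delta=R-1>0$. From (A8) and $|\alpha\beta|\le b^2/4$ we get $|\lambda|\le1/(128\bar f^2)\le1/32$. Therefore

$$
\delta\le\frac{2|\lambda|^L}{1-|\lambda|^L}\le\frac{32^{2-L}}{8184\,\bar f^4}\le\frac1{2046\,\bar f^4L^2}. \tag{A12}
$$

Fix $y$ of Euclidean norm one, and put $Z=\|T(y)\|_Q$. By (A1), $w^2:=EZ^2=\|y\|_Q^2+\delta\le5/4$.

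The entries of $h=By^{\circ2}$ sum to $\phi+\psi$. Hence some $i$ has $a^2:=g_Lh_i\ge1/L$, and clearly $a^2\le w^2$. Given the other innovations, $Z^2=a^2(\eta_i-x_0)^2+x_1$ for constants $x_0,x_1$.

For $0<t\le w$, the event $|Z-EZ|\le t$ confines $Z^2$ to an interval of length at most $4wt$. It therefore confines $\eta_i$ to a set of measure at most $4\sqrt{wt}/a$. With $t_0=a^2/(16\bar f^2w)\le w$, this gives $P(|Z-EZ|\le t)\le\sqrt{t/t_0}$. Consequently, by (A12),

$$
\operatorname{Var}Z\ge\int_0^{t_0}2t\big(1-\sqrt{t/t_0}\big)\,dt=\frac{t_0^2}5\ge\frac1{1600\,\bar f^4L^2}>\delta .
$$

So $(EZ)^2=\|y\|_Q^2+\delta-\operatorname{Var}Z<\|y\|_Q^2$. ∎

### Proof of Proposition 3.4

Let $W$ be the binary network $1\to2$, $2\to\{1,3\}$, $3\to\{2,4\}$, $4\to1$. Let $W_1$ be the edge $4\to1$, and let $W_0=W-W_1$. Then every $W^{(K)}$ is binary.

Put $c=(1+\beta^2)/(1-\beta^2)^3$ and $\vartheta=2\beta^2/(1+\beta^2)$, so that $\vartheta\ge4/5$. The series $G(W_0)$ is analytic in $\alpha$ near zero. Expanding $\{(\alpha W_0+\beta I)^k\}^{\circ2}$ and summing over $k$ gives

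$$
G(W_0)=\frac{I}{1-\beta^2}+c\alpha^2\{P+O(\alpha)\},\qquad P=W_0^{\circ2}+\vartheta\operatorname{Diag}(\operatorname{diag}W_0^2).
$$

Likewise, (A7) gives $1/\tau_G=(1-\beta^2)^{-1}+c\alpha^2+O(\alpha^4)$.

The leading $2\times2$ block of $P$ dominates

$$
\begin{pmatrix}2/5&1\\1/4&3/5\end{pmatrix},
$$

whose spectral radius is $1/2+\sqrt{0.26}>1$. Hence $\rho\{G(W_0)\}>1/\tau_G$ for small $\alpha\ne0$.

Choose $\psi$ with $1/\rho\{G(W_0)\}<\psi<\tau_G$, and choose $0<\phi<\tau_G-\psi$. For large $k$,

$$
\rho\{B(W)\mathcal G_k(W_0)\}\ge\psi\,\rho\{\mathcal G_k(W_0)\}>1,
$$

and Lemma A3 completes the proof. ∎
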